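# The cost of computing weighted $L^p$-medians

Claude

*Autonomous unpublished manuscript*

**Summary:** The worst-case cost of computing a sample weighted $L^p$-median is studied when the dimension is part of the input. The weight $w$ and the rational exponent $p\ge 1$ are fixed, and the criterion defining the median is to be minimized within a factor $1+\epsilon$. The weight is assumed to be smooth, increasing and efficiently computable, with $w(0)=0$ and $rw''(r)/w'(r)$ bounded. For an input of length $N$, time $(N/\epsilon)^{O(\epsilon^{-\gamma})}$ is shown to suffice, where $\gamma=1$ for $p=1$, $\gamma=0$ for $1<p\le 2$, and $\gamma=p/2-1$ for $p>2$. Under the exponential time hypothesis, the positive values of $\gamma$ cannot be lowered for any non-convex weight of this kind. If $\mathrm P\ne\mathrm{NP}$, time polynomial in $N$ and $1/\epsilon$ is possible exactly when $w$ is convex or $1<p\le2$.

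**Keywords:** Approximation scheme, depth function, $L^p$-norm, median, non-convex weight, NP-hardness, uniform convexity.

## 1. Introduction

Zuo (2004) defined the weighted $L^p$-depth of a point $x\in\mathbb R^d$ at a sample $X^n=\{X_1,\cdots,X_n\}$ by

$$WL^pD(x;X^n)=\frac1{1+f(x)/n},\qquad f(x)=\sum_{i=1}^n w(\|x-X_i\|_p), \tag{1}$$

and called a deepest point a weighted $L^p$-median. He recommended these medians for their robustness and for the ease of calculating them in high dimensions. The two merits rest on different properties of $w$. His breakdown result is for subadditive weights, such as $\sqrt r$ or $\log(1+r)$. The minimization of $f$ is evidently easy only for convex weights. When $w(0)=0$, only linear weights have both properties.

This raises a question: For which pairs $(w,p)$ can the deepest point be found in high dimensions, and at what cost?

For the spatial median, algorithms range from the iteration of Weiszfeld (1937) to the nearly linear time method of Cohen *et al.* (2016). The closest work on non-convex criteria concerns the Euclidean norm. Shenmaier (2019) constructed candidate centers that yield polynomial time for each fixed accuracy, with a degree that grows as the accuracy improves. For the related problem of the mode of a kernel density estimate, Lee *et al.* (2019) and Luo *et al.* (2023) gave quasi-polynomial algorithms. The latter authors also proved NP-hardness for the discontinuous box kernel.

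We answer the question for the class of *regular* weights defined in Section 2. Once such a weight fails to be convex, the answer depends on the norm alone, through the exponent

$$\gamma(p)=\begin{cases}1,&p=1,\\ 0,&1<p\le2,\\ p/2-1,&2<p<\infty.\end{cases} \tag{2}$$

For fixed rational $p$ and an input of length $N$, the criterion $f$ can be minimized within a factor $1+\epsilon$ in time $(N/\epsilon)^{O(\epsilon^{-\gamma(p)})}$. For $1<p\le 2$ this is polynomial in $N$ and $1/\epsilon$. For every other $p$, and every non-convex regular weight, such a polynomial bound would imply $\mathrm P=\mathrm{NP}$, and a smaller exponent would refute the exponential time hypothesis.

Section 2 presents the algorithms and Section 3 the matching lower bounds. Section 4 contains concluding remarks. The longer proofs are in the Appendix.

## 2. Computing the weighted $L^p$-median

### 2.1. Regular weights

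We fix $p\in[1,\infty)$ and write $\|\cdot\|$ for $\|\cdot\|_p$ and $r_i(x)=\|x-X_i\|$. The sample has rational coordinates and may contain ties. Its length in binary is $N$. Weights are continuous and non-decreasing with $w(0)=0$. Clipping the coordinates of $x$ to the range of the data increases no $r_i(x)$, so a median exists.

For $0<\epsilon\le1/2$, we call $x$ an *$\epsilon$-median* if $f(x)\le(1+\epsilon)\min f$. Its depth is then at least $(1+\epsilon)^{-1}$ times the maximal depth.

**Definition 1** A weight $w$ is *regular* if

(i) it is twice continuously differentiable on $(0,\infty)$, with $w'(r)>0$ and $|rw''(r)|\le\kappa w'(r)$ for some integer $\kappa\ge1$;

(ii) for rational $r>0$, both $w(r)$ and $w'(r)$ can be computed to relative error $2^{-b}$ in time polynomial in $b$ and the length of $r$.

**Example 1** The weights $r^\alpha$ with rational $0<\alpha<1$ and $\log(1+r)$ are regular, subadditive and non-convex. The Cauchy loss $\log(1+r^2)$ and the bounded weight $r^2/(1+r^2)$ are regular and non-convex as well.

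Let $w$ be regular and put $L=\kappa+1$. In the analysis of the algorithms, $c$ and $C$ denote positive constants that depend only on $p$ and $\kappa$, and $\asymp$ means equality up to such constants. Integrating the bound in (i) gives

$$(t/r)^{-\kappa}\le w'(t)/w'(r)\le(t/r)^\kappa,\qquad 0<r\le t. \tag{3}$$

Hence $w(t)\ge w'(t)\int_0^t(r/t)^\kappa dr$, and therefore

$$tw'(t)\le Lw(t),\qquad w(t)\le(t/r)^Lw(r),\qquad 0<r\le t. \tag{4}$$

Define $m(r,t)=w(t)+tw'(t)\{(r/t)^L-1\}/L$. This function is convex and increasing in $r$, and $m(t,t)=w(t)$. Comparing derivatives in $r$ by means of (3), and then using (4), we obtain

$$\begin{aligned}&w(r)\le m(r,t)&&\text{for } r\ge0,\ t>0,\\ &m(r,t)\le w(r)\{1+C(r/t-1)^2\}&&\text{for } 1/2\le r/t\le2.\end{aligned} \tag{5}$$

Fix a median $x^*$, and write $r_i^*=r_i(x^*)$ and $\rho=\min_ir_i^*$. Each algorithm starts by guessing the sample point nearest to $x^*$ and the order of magnitude of $\rho$.

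**Lemma 1** *Let $w$ be regular. One can list $O(n(N+\log(1/\epsilon)))$ pairs $(a,s)$, with $a\in X^n$ and $s$ a power of $2$, such that either some sample point is an $\epsilon$-median or one of the pairs satisfies $s\le\rho=\|x^*-a\|\le2s$.*

**Proof** We may assume that the sample points are not all equal. Let $\delta_0\ge2^{-O(N)}$ be their least nonzero distance, and let $a$ be a sample point nearest to $x^*$. For $X_i\ne a$ we have $\delta_0\le r_i(a)\le r_i^*+\rho\le2r_i^*$. Thus $r_i(a)\le(1+2\rho/\delta_0)r_i^*$. By (4), $a$ is an $\epsilon$-median unless $\rho\ge c\epsilon\delta_0$. Also, $\rho$ is at most the diameter of the sample, since otherwise $f(a)<f(x^*)$. The diameter is $2^{O(N)}$, so it suffices to list the powers of $2$ in this range. $\square$

The algorithms try every pair, generate candidates, and return the candidate or sample point with the least computed value of $f$. It is enough to analyze the correct pair and to find a $C\epsilon$-median among its candidates.

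We translate the sample so that $a=0$. We choose rational numbers $R_i$ between $3$ and $4$ times $\max(\|X_i\|,s)$, and put $U=\{z:\|z\|\le3s\}$. The triangle inequality gives

$$R_i/8\le r_i^*\le R_i,\qquad r_i(z)\le2R_i\quad(z\in U). \tag{6}$$

All subproblems are explicit convex programs. For correct guesses, their feasible sets can be taken bounded and contain a ball of known radius. The ellipsoid method solves them to additive error $2^{-b}$ in time polynomial in $b$ and their length (Grötschel *et al.*, 1988). Where the minimizer itself is needed, the objective is uniformly convex, so the minimizer is approximated as well. The proofs leave room to round each iterate to $O(N+\log(1/\epsilon))$ digits per coordinate. A run based on a wrong guess is abandoned if it becomes undefined or exceeds the time allowed for a correct one.

### 2.2. The case $1<p\le2$

For convex $w$, the ellipsoid method applies to $f$ directly, whatever the value of $p$. For $1<p\le2$, convexity can be dispensed with.

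**Proposition 1** *Let $w$ be regular and let $p\in(1,2]$ be rational. Then an $\epsilon$-median can be computed deterministically in time polynomial in $N$ and $1/\epsilon$.*

The median minimizes a weighted sum of squared distances, whose weights depend on the unknown median. We underestimate these weights and restore the missing mass on a bounded number of sample points. For a suitable choice of those points, the distance to $x^*$ is halved. This uses Maurey's sampling argument (Pisier, 1981). We then show that a bounded number of choices suffices at each step, which keeps the search tree of polynomial size.

### 2.3. The cases $p=1$ and $p>2$

**Proposition 2** *Let $w$ be regular, and let $p=1$ or let $p>2$ be rational. Then an $\epsilon$-median can be computed deterministically in time $(N/\epsilon)^{O(\epsilon^{-\gamma(p)})}$.*

By (5), an error of order $\sqrt\epsilon$ in the distances $r_i^*$ costs only order $\epsilon$ in $f$. For $p=1$, all the distances can be specified to this accuracy by naming $O(1/\epsilon)$ sample points. The argument is of the perceptron type used by Zhang (2002) for covering numbers.

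For $p>2$, we halve the error repeatedly by adding violated constraints, in the manner of the core-sets of Bădoiu *et al.* (2002). At error level $\theta$, each new constraint raises a convex surrogate by order $\theta^{p/2}$, while the total possible rise is $O(\theta)$. This accounts for the exponent $p/2-1$.

## 3. Lower bounds

The following example shows what changes when $p$ passes $2$. Let $e_1,\cdots,e_d$ be the coordinate vectors.

**Example 2** Let $p>2$ and $w(r)=\sqrt r$, and take the $2d$ points $\pm e_j$. Near the origin, the pair $\pm e_j$ contributes a negative multiple of $x_j^2$ to $f$. The other points resist a change in $x_j$ only at order $|x_j|^p$. Every coordinate therefore has two wells, and there are at least $2^{d-o(d)}$ medians. This count is verified at the end of the Appendix.

Further sample points can make these wells interact along the edges of a graph. For a loopless multigraph $G$ on $\{1,\cdots,d\}$ with $|G|$ edges, and for $\sigma\in\{-1,1\}^d$, let

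$$\mathrm{cut}(\sigma)=\frac12\Big(|G|-\sum_{\{j,k\}\in G}\sigma_j\sigma_k\Big).$$

Denote its maximum by $\mathrm{mc}(G)$. The lower bounds need only the following local condition, which every non-convex regular weight satisfies.

**(C)** The weight $w$ is twice continuously differentiable near some $r_0>0$, and $w''(r_0)<0$.

**Proposition 3** *Let $w$ satisfy* (C), *and let $p=1$ or $2<p<\infty$. Fix an integer $\nu\ge1$, a number $\eta>0$ and a sequence $\epsilon_d=o(d^{-1/\gamma(p)})$. From any $\nu$-regular multigraph $G$ on $d$ vertices, one can construct in polynomial time a sample in $\mathbb R^d$ with the following property. If $d$ is large enough, every $\epsilon_d$-median yields, in polynomial time, a $\sigma$ with $\mathrm{cut}(\sigma)>\mathrm{mc}(G)-\eta d$.*

We use the exponential time hypothesis (ETH) in the form given by Impagliazzo *et al.* (2001): satisfiability of 3-CNF formulas with $\ell$ clauses cannot be decided in time $2^{o(\ell)}$.

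**Proposition 4** *Let $w$ satisfy* (C), *and let $p=1$ or $2<p<\infty$.*

(1) *Unless $\mathrm P=\mathrm{NP}$, no algorithm computes an $\epsilon$-median in time polynomial in $N$ and $1/\epsilon$.*

(2) *Under ETH, no algorithm computes one in time $(N/\epsilon)^{O(\epsilon^{-\beta})}$ with $0\le\beta<\gamma(p)$.*

**Proof** We use the following standard consequence of the quasi-linear PCP theorem (Dinur, 2007) and the linear-size reductions of Papadimitriou and Yannakakis (1991). There are constants $\nu$ and $\eta>0$ and a polynomial time map from 3-CNF formulas with $\ell$ clauses to pairs $(G,k)$. Here $G$ has maximal degree at most $\nu$ and $d\le\ell(\log\ell)^{O(1)}$ vertices. If the formula is satisfiable, then $\mathrm{mc}(G)\ge k$, and otherwise $\mathrm{mc}(G)\le k-\eta d$.

Taking disjoint copies, we may assume that $d\ge\ell$. We may also assume that $G$ is $\nu$-regular. Indeed, take two copies of $G$ and join each vertex to its twin by as many parallel edges as are needed. The maximal cut becomes $2\,\mathrm{mc}(G)$ plus the number of new edges, so $\eta$ is merely halved.

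Choose a rational $b>1/\gamma(p)$ with $b\beta<1$, and put $\epsilon_d=1/\lceil d^b\rceil$. For large $d$, the cut provided by Proposition 3 exceeds $k-\eta d$ if and only if the formula is satisfiable. An algorithm as in (1), which corresponds to $\beta=0$, would decide this in polynomial time. An algorithm as in (2) would do so in time $2^{O(d^{b\beta}\log d)}=2^{o(\ell)}$. $\square$

Combining Propositions 1 and 4 with the convex case, we have

**Corollary 1** *Let $w$ be regular, let $p\ge1$ be rational, and assume that $\mathrm P\neq\mathrm{NP}$. An $\epsilon$-median can be computed in time polynomial in $N$ and $1/\epsilon$ if and only if $w$ is convex or $1<p\le2$.*

**Remark** For the samples of Proposition 3, $\min f/n$ is bounded, and the proof uses only $f(x)\le\min f+O(\epsilon_dn)$. Proposition 4 therefore also holds for the weaker task of finding a point whose depth is within an additive $\epsilon$ of the maximal depth.

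## 4. Concluding remarks

The proof of the breakdown result of Zuo (2004) uses only the triangle inequality of the norm, so it gives no reason to prefer one $p$ to another. Computation does give a reason. For a non-convex regular weight, and assuming $\mathrm P\ne\mathrm{NP}$, the range $1<p\le2$ is the only one in which the cost is polynomial in both the input length and $1/\epsilon$. The two ends of this range behave differently: the exponent (2) grows continuously from $0$ beyond $p=2$, but jumps to $1$ at $p=1$.

These are worst-case results, and the accuracy refers to the criterion $f$, not to the distance from a particular median. The degree of the polynomial in Proposition 1 is large and depends on $p$ and $\kappa$, so the algorithms are not proposed for practical use as they stand.

We have not decided whether the dependence on $1/\epsilon$ can be made polylogarithmic for non-convex weights when $1<p<2$. Weights that are eventually constant, such as Tukey's biweight loss, are covered by the lower bounds but not by the algorithms.

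## Appendix

**Proof (of Proposition 1)** Let $q=p/(p-1)$. Let $J(y)$ be the gradient of $\|y\|^2/2$, so that $\|J(y)\|_q=\|y\|$. We use two standard consequences of the uniform convexity of $L^p$ and the uniform smoothness of $L^q$ (Ball *et al.*, 1994):

$$\langle J(y)-J(y'),y-y'\rangle\ge(p-1)\|y-y'\|^2,\qquad E\Big\|\sum_lZ_l\Big\|_q^2\le(q-1)\sum_lE\|Z_l\|_q^2, \tag{7}$$

where the $Z_l$ are independent and centered. Put $u(r)=w'(r)/r$. Since $x^*$ is not a sample point, $f$ is differentiable there, and

$$\sum_iu(r_i^*)J(x^*-X_i)=0. \tag{8}$$

Suppose we are given $x$ and $h\le2s$ with $\|x-x^*\|\le h$. We shall construct a bounded number of points, one of which is within $h/2$ of $x^*$.

*Underestimating the weights.* Let $t_i=\max(r_i(x)-h,s)$. Then $t_i\le r_i^*\le t_i+2h\le5t_i$. Choose a rational $a_i$ between $u(t_i)(1+2h/t_i)^{-L-1}$ and $u(t_i)(1+2h/t_i)^{-L}$. By (3),

$$a_i\le u(r_i^*)\le a_i(1+2h/t_i)^{2L+1}\le a_i(1+Bh/t_i),\qquad B=5^{2L+1}.$$

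The last step uses convexity and $2h/t_i\le4$. Thus $u(r_i^*)=a_i(1+\beta_iBh/t_i)$ for some unknown $\beta_i\in[0,1]$. Put $\pi_i=a_i/\sum_la_l$.

*Restoring the missing mass.* Let $k$ be a constant to be chosen. For $I=(I_1,\cdots,I_k)\in\{0,1,\cdots,n\}^k$, define

$$\lambda_i(I)=\pi_i+\frac{Bh}{kt_i}\,\#\{l:I_l=i\},\qquad z(I)=\arg\min_z\sum_{i=1}^n\lambda_i(I)r_i(z)^2.$$

Define probability distributions $P$ and $Q$ on $\{0,\cdots,n\}$ by $P(i)=\pi_i/2$ and $Q(i)=\pi_i\beta_i$ for $i\ge1$, with the remaining mass at $0$. Then $P$ is known, and $Q\le2P$.

Let $I$ have law $Q^k$. Then $E\lambda_i(I)$ is proportional to $u(r_i^*)$, so by (8) the vector $Y=\sum_i\lambda_i(I)J(x^*-X_i)$ has mean zero. Hence

$$Y=\frac{Bh}k\sum_{l=1}^k(V_l-EV_l),$$

where $V_l=J(x^*-X_{I_l})/t_{I_l}$ if $I_l\ge1$, and $V_l=0$ otherwise. Since $\|V_l\|_q\le5$, (7) gives $E\|Y\|_q^2\le100(q-1)B^2h^2/k$.

Moreover, $\sum_i\lambda_i(I)J(z(I)-X_i)=0$ and $\sum_i\lambda_i(I)\ge1$. The first inequality in (7) therefore gives $(p-1)\|z(I)-x^*\|\le\|Y\|_q$. By Markov's inequality, we can fix $k=k(p,\kappa)$ so that the set

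$$\mathcal I=\{I:\|z(I)-x^*\|\le h/32\}$$

has $Q^k(\mathcal I)\ge1/2$. Consequently $P^k(\mathcal I)\ge2^{-k-1}$.

*Pruning.* Compute all $(n+1)^k$ points $z(I)$ to within $h/32$, and call the results $\hat z(I)$. Using approximate distances, declare pairs of tuples to be neighbors, in such a way that the following hold:

- if $\|\hat z(I)-\hat z(I')\|\le h/8$, then $I$ and $I'$ are neighbors;
- if $I$ and $I'$ are neighbors, then $\|\hat z(I)-\hat z(I')\|\le3h/16$.

Scan the tuples in any order. Keep $I$ if its set of neighbors has $P^k$-probability at least $2^{-k-1}$ and is disjoint from the neighbor sets of all tuples kept earlier. At most $2^{k+1}$ tuples are kept.

All members of $\mathcal I$ are neighbors of one another. Hence a member of $\mathcal I$ is either kept or shares a neighbor with a kept tuple. Some kept point is therefore within $h/16+6h/16<h/2$ of $x^*$, as required.

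*Iteration.* Start from $x=0$ and $h=2s$, and repeat the step $T$ times on all points kept. This gives at most $2^{(k+1)T}$ points, one of which satisfies $\|x-x^*\|\le2^{1-T}s$. For that point, $r_i(x)\le(1+2^{1-T})r_i^*$ for all $i$. By (4), it is an $\epsilon$-median when $T=\log_2(1/\epsilon)+O(1)$. The total time is polynomial in $N$ and $1/\epsilon$. $\square$

**Proof (of Proposition 2, $p=1$)** Let $\Phi(x)$ be the element of $L^2(\{1,\cdots,d\}\times\mathbb R)$ whose $j$th component is the indicator of the interval between $0$ and $x_j$. With $|\cdot|$ denoting the Hilbert norm, we have the classical identity $|\Phi(x)-\Phi(y)|^2=\|x-y\|$. In particular, the inner products of the vectors $\Phi_i=\Phi(X_i)$ are known, and

$$r_i^*=\|X_i\|+\rho-2\langle\Phi_i,\Phi(x^*)\rangle,\qquad|\Phi_i|^2\le R_i,\qquad|\Phi(x^*)|^2\le2s.$$

Take a rational $\delta\asymp\sqrt\epsilon$ with $\delta\le1/48$. Start from $\phi=0$. As long as $|\langle\Phi_i,\Phi(x^*)-\phi\rangle|>\delta R_i$ for some $i$, add $\pm\delta\Phi_i$ to $\phi$, using the sign of this inner product. Each addition lowers $|\Phi(x^*)-\phi|^2$ by at least $2\delta^2R_i-\delta^2R_i\ge\delta^2s$. The process therefore stops after at most $2/\delta^2$ steps.

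The algorithm tries all sums $\phi$ of at most $2/\delta^2$ terms $\pm\delta\Phi_i$, and all multiples $\hat\rho$ of $\delta s$ in $[0,2s]$. There are $(n/\epsilon)^{O(1/\epsilon)}$ choices. For one of them, the numbers $t_i=\|X_i\|+\hat\rho-2\langle\Phi_i,\phi\rangle$ satisfy

$$|t_i-r_i^*|\le3\delta R_i\le24\delta r_i^*\qquad\text{for all }i.$$

For this choice, let $z$ minimize the convex function $\sum_im(r_i(z),t_i)$ over $U$, to within $\epsilon w(s)\le\epsilon f(x^*)$. By (5),

$$f(z)\le\sum_im(r_i^*,t_i)+\epsilon f(x^*)\le(1+C\epsilon)f(x^*).\qquad\square$$

**Proof (of Proposition 2, $p>2$)** Now let $J(y)$ be the gradient of $\|y\|^p/p$, so that $\|J(y)\|_q=\|y\|^{p-1}$ with $q=p/(p-1)$. Put

$$D(y,y')=\|y\|^p/p-\|y'\|^p/p-\langle J(y'),y-y'\rangle.$$

In one dimension, $D(y,y')=(p-1)(y-y')^2\int_0^1(1-t)|y'+t(y-y')|^{p-2}dt$. By homogeneity and compactness, this is $\asymp(|y|+|y'|)^{p-2}(y-y')^2$. In $d$ dimensions, $D$ is the sum of these terms over the coordinates. By Hölder's inequality, it is also at least the one-dimensional $D(\|y\|,\|y'\|)$. Thus

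$$D(y,y')\asymp D(y',y),\quad D(y,y')\ge c\|y-y'\|^p,\quad D(y,y')\ge c\|y'\|^{p-2}(\|y\|-\|y'\|)^2. \tag{9}$$

*An error measure.* Multiply $w$ by a constant so that the numbers $\pi_i=R_iw'(R_i)$ sum to $1$. Then $f(x^*)\ge c$ by (4) and (6). Put

$$u(r)=w'(r)/r^{p-1},\qquad\lambda_i^*=u(r_i^*)\asymp\pi_iR_i^{-p},\qquad A=\Big(\sum_i\pi_iR_i^{-p}\Big)^{1/p}.$$

Stationarity of $x^*$ reads $\sum_i\lambda_i^*J(x^*-X_i)=0$. Hence

$$\Gamma(z):=\frac1p\sum_i\lambda_i^*\{r_i(z)^p-(r_i^*)^p\}=\sum_i\lambda_i^*D(z-X_i,x^*-X_i).$$

By (6) and (9),

$$A^p\|z-x^*\|^p+\sum_i\pi_i\Big(\frac{r_i(z)-r_i^*}{R_i}\Big)^2\le C\,\Gamma(z). \tag{10}$$

For $0\le y\le16$ we have $(y^L-1)/L\le(y^p-1)/p+C(y-1)^2$. Apply this with $y=r_i(z)/r_i^*$ in the bound $w(r_i(z))\le m(r_i(z),r_i^*)$, and use (10). This gives

$$f(z)-f(x^*)\le C\,\Gamma(z),\qquad z\in U. \tag{11}$$

Also, $\Gamma(0)\le C_0$ for a constant $C_0\ge1$.

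Suppose we are given $x\in U$ and $\theta\in[\epsilon,C_0]$ with $\Gamma(x)\le\theta$. We shall list $(n/\epsilon)^{O(\theta^{1-p/2})}$ points of $U$, one of which has $\Gamma\le\theta/2$. Let $K\ge16$ be a constant to be chosen. The constants $c$ and $C$ below do not depend on $K$, whereas those in $O(\cdot)$ may.

*A convex surrogate.* By (10), we can choose a rational $h$ with $\|x-x^*\|\le h$ and $Ah\asymp\theta^{1/p}$. Call $i$ *near* if $R_i\le Kh$, and *far* otherwise. Then

$$\sum_{i\text{ near}}\pi_i\le(KhA)^p\le CK^p\theta.$$

For far $i$, put $\lambda_i=u(r_i(x))$. For near $i$, put $\lambda_i=c\pi_iR_i^{-p}$, with $c$ so small that $\lambda_i\le\lambda_i^*$. In both cases $\lambda_i\asymp\pi_iR_i^{-p}$.

Write $\lambda_i^*-\lambda_i=\pi_iR_i^{-p}\delta_i$. For near $i$, we have $0\le\delta_i\le C$. For far $i$, (3) gives $|\delta_i|\le C|r_i(x)-r_i^*|/R_i\le C/K$. Together with (10), this yields

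$$\delta_i\ge-C/K\quad\text{for all }i,\qquad\sum_i\pi_i\delta_i^2\le CK^p\theta. \tag{12}$$

The function $\Psi(z)=\sum_i\lambda_ir_i(z)^p/p$ is known and convex, and

$$\Gamma(z)=\Psi(z)-\Psi(x^*)+\sum_i\pi_i\delta_i\Delta_i(z),\qquad\Delta_i(z)=\frac{r_i(z)^p-(r_i^*)^p}{pR_i^p}. \tag{13}$$

On $U$ we have $|\Delta_i(z)|\le C|r_i(z)-r_i^*|/R_i$. By the Cauchy–Schwarz inequality, (10) and (12),

$$\Psi(x^*)-\Psi(z)\le C\{K^p\theta\,\Gamma(z)\}^{1/2}-\Gamma(z)\le CK^p\theta,\qquad z\in U. \tag{14}$$

*Few constraints suffice.* Consider the $2n$ functions

$$g_i(z)=r_i(z),\qquad g_{n+i}(z)=-\langle J(x-X_i),z\rangle/(2R_i)^{p-1}.$$

They are convex and, by (6), Lipschitz with constant $1$. Choose a rational $\tau$ with $A\tau\asymp K^{-1-p/2}\theta^{1/2}$. Let $b_l$ be a multiple of $\tau$ in $[g_l(x^*)+\tau,\,g_l(x^*)+2\tau]$. For $S\subset\{1,\cdots,2n\}$, let $z_S$ minimize $\Psi$ over

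$$\{z\in U:g_l(z)\le b_l\text{ for all }l\in S\}.$$

This set contains the ball of radius $\min(\tau,s)$ about $x^*$. In particular, $\Psi(z_S)\le\Psi(x^*)$.

Start from $S=\emptyset$. If $g_l(z_S)>b_l+\tau$ for some $l$, pass to $S'=S\cup\{l\}$. Then $\|z_{S'}-z_S\|\ge\tau$. The first-order condition at $z_S$ and (9) give

$$\Psi(z_{S'})-\Psi(z_S)\ge\sum_i\lambda_iD(z_{S'}-X_i,z_S-X_i)\ge c(A\tau)^p.$$

By (14), the process stops with $|S|\le CK^p\theta/(A\tau)^p=O(\theta^{1-p/2})$. The final point $z=z_S$ satisfies $g_l(z)\le g_l(x^*)+3\tau$ for all $l$.

*The error is halved.* The first $n$ of these inequalities give $\Delta_i(z)\le C\tau/R_i$. By convexity, the last $n$ give

$$\begin{aligned}r_i(z)^p/p&\ge r_i(x)^p/p+\langle J(x-X_i),z-x\rangle\\ &\ge(r_i^*)^p/p-D(x^*-X_i,x-X_i)-3\tau(2R_i)^{p-1}.\end{aligned}$$

Thus $-\Delta_i(z)\le C\tau/R_i+R_i^{-p}D(x^*-X_i,x-X_i)$. In (13), use the first bound when $\delta_i\ge0$ and the second when $\delta_i<0$. Since $\Psi(z)\le\Psi(x^*)$, (9) and (12) yield

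$$\Gamma(z)\le C\tau\sum_i\frac{\pi_i|\delta_i|}{R_i}+\frac CK\Gamma(x)\le C\tau(K^p\theta)^{1/2}\Big(\sum_i\pi_iR_i^{-2}\Big)^{1/2}+\frac{C\theta}K\le\frac{C\theta}K.$$

The last step uses $(\sum_i\pi_iR_i^{-2})^{1/2}\le A$, which holds because $p>2$. Fix $K$ so that $\Gamma(z)\le\theta/3$. On $U$, the function $\Gamma$ is Lipschitz with constant $C/s$. Any point of $U$ within $c\epsilon s$ of $z$ therefore has $\Gamma\le\theta/2$.

*Counting.* The algorithm tries all sets $S$ of the stated size and all possible values of $b_l$ for $l\in S$. Since $|g_l(x^*)-g_l(x)|\le h$, each $b_l$ has $O(1+h/\tau)=O(\epsilon^{-1/2})$ possible values. This gives the promised list.

Apply the step for $\theta=C_0,C_0/2,\cdots$, starting from $x=0$, until $\theta\le\epsilon$. The exponents $\theta^{1-p/2}$ form a geometric series with sum $O(\epsilon^{1-p/2})$. Hence there are $(n/\epsilon)^{O(\epsilon^{1-p/2})}$ candidates in all. By (11), one of them is a $C\epsilon$-median. $\square$

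**Proof (of Proposition 3, $p=1$)** By continuity we may take $r_0$ rational, and by rescaling we may take $r_0=1$. All $o(\cdot)$ terms are uniform in $G$.

Split the edges of $G$ greedily into $\chi=2\nu-1$ matchings. Construct a multiset of $d^{O(1)}$ vectors $\xi\in\{-1,1\}^d$ on which the coordinates are uniform and four-wise independent (Alon *et al.*, 1986). For each $\xi$ and each matching, form a vector $v$ from $\xi$ by setting $v_k=-\xi_j$ for every edge $\{j,k\}$, $j<k$, of the matching. The sample consists of all the points $\pm v/d$.

After clipping, an $\epsilon_d$-median has the form $y/d$ with $y\in[-1,1]^d$. For such $y$,

$$\|y/d\mp v/d\|_1=1\mp Z,\qquad Z=\langle v,y\rangle/d.$$

For a fixed matching, $\langle v,y\rangle=\sum_j\xi_jz_j$, with coefficients satisfying

$$\sum_jz_j^2=\sum_jy_j^2-2\sum_{\{j,k\}\text{ matched}}y_jy_k\le2d.$$

Averaging over $\xi$ and the matchings gives $EZ^4\le12/d^2$ and $EZ^2=Q(y)/d^2$, where

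$$Q(y)=\sum_jy_j^2-\frac2\chi\sum_{\{j,k\}\in G}y_jy_k.$$

Let $\alpha=-w''(1)/2>0$. For every $\theta>0$, there is a $C_\theta$ such that, for $|z|\le1$,

$$\big|\{w(1-z)+w(1+z)\}/2-w(1)+\alpha z^2\big|\le\theta z^2+C_\theta z^4.$$

It follows that

$$f(y/d)/n=w(1)-\alpha Q(y)/d^2+o(1/d),$$

uniformly on the cube. Since $\epsilon_d=o(1/d)$, an $\epsilon_d$-median has $Q(y)\ge\max Q-o(d)$, the maximum being taken over the cube.

The function $Q$ is convex in each coordinate separately. We can thus move the coordinates to $\pm1$, one at a time, without lowering $Q$. At a sign vector, $Q(\sigma)=d-2|G|/\chi+4\,\mathrm{cut}(\sigma)/\chi$. The resulting $\sigma$ therefore has $\mathrm{cut}(\sigma)\ge\mathrm{mc}(G)-o(d)$. $\square$

**Proof (of Proposition 3, $p>2$)** Again let $r_0=1$. Choose a rational $b$ such that $r_1=2^{1/p}b<2$ is close enough to $1$ for (C) to hold at $r_1$ too. Since $w$ is non-decreasing, (C) forces $w'(1)>0$ and $w'(r_1)>0$.

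The sample consists of $M$ copies of each point $\pm e_j$, together with the two points $\pm b(e_j-e_k)$ for each edge $\{j,k\}$. The constant $M$ is chosen below, independently of $G$.

*Localization.* We claim that, for every $\theta>0$ and all large $d$, we have $f(x)>f(0)$ whenever $\|x\|^p\ge\theta$.

If $\|x\|\ge5$, then every distance is at least $3$, and the claim is clear. Suppose that $\|x\|<5$. A sample point $a$ has a support $T$ of size at most $2$, and

$$\|x-a\|^p=\|x\|^p+\|x_T-a_T\|^p-\|x_T\|^p.$$

There is a $\tau=\tau(\theta)>0$ such that this is at least $\|a\|^p+\theta/2$ whenever $|x_j|\le\tau$ on $T$. At most $(5/\tau)^p$ coordinates of $x$ exceed $\tau$ in absolute value. So all but a bounded number of sample points contribute at least a fixed positive amount to $f(x)-f(0)$. Each of the others contributes at least $-w(2)$. The claim follows.

*Expansion.* Let $g(r)=w(r^{1/p})$. For a sample point $a$ with support $T$, let $H_a$ be the Hessian at $a_T$ of $z\mapsto w(\|z\|)$ on $\mathbb R^T$. The function

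$$(z,y)\mapsto g(\|z-a_T\|^p+y)+g(\|z+a_T\|^p+y)$$

is even in $z$ and twice continuously differentiable near $(0,0)$. Evaluate it at $z=x_T$ and $y=\|x\|^p-\|x_T\|^p$. Since $p>2$, we have $\|x_T\|^p=o(\|x_T\|_2^2)$. Thus, as $\|x\|\to0$ and uniformly in $d$,

$$w(\|x-a\|)+w(\|x+a\|)-2w(\|a\|)=x_T'H_ax_T+2g'(\|a\|^p)\|x\|^p+o(\|x_T\|_2^2+\|x\|^p).$$

For $a=e_j$, $H_a=w''(1)$. For an edge point, symmetry shows that $H_a$ has equal diagonal entries $h_1$. Let $h_2$ be its off-diagonal entry. The radial direction $(1,-1)$ gives $h_1-h_2<0$, by (C). In the direction $(1,1)$, the norm is minimal at $a_T$, which gives $h_1+h_2\ge0$. Hence $h_2>0$.

Put $A=M|w''(1)|-\nu h_1$ and $B=2Mg'(1)+\nu g'(r_1^p)$. Both are positive for large $M$. Define $t$ by $t^{p-2}=2A/(pBd)$, so that $t^2$ is a constant multiple of $d^{-1/\gamma(p)}$. Summing over the pairs $\pm a$ and writing $x=ty$, we obtain, as $\|x\|\to0$,

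$$\frac{f(ty)-f(0)}{t^2}=-A\Big(1-\frac2p\Big)d+A\sum_j\psi(y_j)+2h_2\sum_{\{j,k\}\in G}y_jy_k+o\Big(d+\sum_j\psi(y_j)\Big), \tag{15}$$

where $\psi(y)=(2/p)|y|^p-y^2+1-2/p$. For the remainder we used $y^2+|y|^p\le C(1+\psi(y))$. The function $\psi$ is non-negative, vanishes only at $\pm1$, has positive second derivative there, and grows faster than $y^2$. Hence $\psi(y)\ge c(|y|-1)^2$.

*Reading off a cut.* Let $\sigma_j\in\{-1,1\}$ be the sign of $y_j$, and let $\zeta_j=\big||y_j|-1\big|$. Then

$$2\sum_{\{j,k\}\in G}y_jy_k\ge2\sum_{\{j,k\}\in G}\sigma_j\sigma_k-\nu\sum_j(2\zeta_j+\zeta_j^2).$$

Fix $M$ so large that $Ac\zeta^2/2-h_2\nu(2\zeta+\zeta^2)\ge-h_2\eta$ for all $\zeta\ge0$. Write $F_0=-A(1-2/p)d+2h_2|G|$. By the localization claim, (15) applies uniformly to all $x$ with $f(x)\le f(0)$. Using the other half of $A\sum_j\psi(y_j)$ to absorb the remainder, we get for these $x$

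$$\{f(x)-f(0)\}/t^2\ge F_0-4h_2\,\mathrm{cut}(\sigma)-h_2\eta d-o(d). \tag{16}$$

On the other hand, let $\sigma^*$ be a maximal cut. Then $\|t\sigma^*\|^p=dt^p=O(t^2)\to0$, and (15) gives

$$\{f(t\sigma^*)-f(0)\}/t^2=F_0-4h_2\,\mathrm{mc}(G)+o(d). \tag{17}$$

Since $\mathrm{mc}(G)\ge|G|/2$, the right side is at most $-A(1-2/p)d+o(d)$.

An $\epsilon_d$-median $x$ satisfies $f(x)\le f(t\sigma^*)+\epsilon_df(0)$, and $\epsilon_df(0)=o(dt^2)$. So $f(x)<f(0)$ for large $d$. Comparing (16) and (17) gives $\mathrm{cut}(\sigma)\ge\mathrm{mc}(G)-\eta d/4-o(d)$, which completes the proof. $\square$

To verify Example 2, apply the localization claim and (15) with no edges and $M=1$. Comparison with a sign vector shows that a median $ty$ has $\sum_j\psi(y_j)=o(d)$. Since $\psi(0)>0$, only $o(d)$ of its coordinates vanish. The sample is invariant under changes of sign of the coordinates, so there are at least $2^{d-o(d)}$ medians.

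## Bibliography

Alon, N., Babai, L., Itai, A. (1986). A fast and simple randomized parallel algorithm for the maximal independent set problem. *Journal of Algorithms* **7** 567–583.

Bădoiu, M., Har-Peled, S., Indyk, P. (2002). Approximate clustering via core-sets. In *Proceedings of the 34th ACM Symposium on Theory of Computing*, 250–257.

Ball, K., Carlen, E. A., Lieb, E. H. (1994). Sharp uniform convexity and smoothness inequalities for trace norms. *Inventiones Mathematicae* **115** 463–482.

Cohen, M. B., Lee, Y. T., Miller, G., Pachocki, J., Sidford, A. (2016). Geometric median in nearly linear time. In *Proceedings of the 48th ACM Symposium on Theory of Computing*, 9–21.

Dinur, I. (2007). The PCP theorem by gap amplification. *Journal of the ACM* **54** Article 12.

Grötschel, M., Lovász, L., Schrijver, A. (1988). *Geometric Algorithms and Combinatorial Optimization.* Springer, Berlin.

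Impagliazzo, R., Paturi, R., Zane, F. (2001). Which problems have strongly exponential complexity? *Journal of Computer and System Sciences* **63** 512–530.

Lee, J. C. H., Li, J., Musco, C., Phillips, J. M., Tai, W. M. (2019). Finding the mode of a kernel density estimate. arXiv:1912.07673.

Luo, X., Musco, C., Widdershoven, C. (2023). Dimensionality reduction for general KDE mode finding. In *Proceedings of the 40th International Conference on Machine Learning*. arXiv:2305.18755.

Papadimitriou, C. H., Yannakakis, M. (1991). Optimization, approximation, and complexity classes. *Journal of Computer and System Sciences* **43** 425–440.

Pisier, G. (1981). Remarques sur un résultat non publié de B. Maurey. In *Séminaire d'Analyse Fonctionnelle 1980–1981*, Exposé 5. École Polytechnique, Palaiseau.

Shenmaier, V. (2019). A structural theorem for center-based clustering in high-dimensional Euclidean space. In *Machine Learning, Optimization, and Data Science*, 284–295. Springer, Cham.

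Weiszfeld, E. (1937). Sur le point pour lequel la somme des distances de $n$ points donnés est minimum. *Tôhoku Mathematical Journal* **43** 355–386.

Zhang, T. (2002). Covering number bounds of certain regularized linear function classes. *Journal of Machine Learning Research* **2** 527–550.

Zuo, Y. (2004). Robustness of weighted $L^p$-depth and $L^p$-median. *Allgemeines Statistisches Archiv* **88**.
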